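# Quantum channels in series: the bottleneck inequality and causal separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of communication links carries no more information than its weakest link. The quantum SWITCH violates this bottleneck inequality, but whether indefinite causal order is responsible has been disputed. Here we consider all process matrices that connect $N$ channels *in series*, meaning that they reproduce any one channel when the other $N-1$ are noiseless. We show that every series connection of two channels is a quantum SWITCH followed by a fixed channel. We then prove that a series connection violates the bottleneck inequality for the quantum capacity, for some choice of channels, if and only if it is causally non-separable. This holds for $N=2$ in every message dimension $d$, and for every $N$ when $d\ge 2^N+2$. For the classical capacity $d>N$ suffices, and no fixed $d$ works for all $N$. Finally, $N$ entanglement-breaking channels in series transmit at most $\log N$ qubits per use, in any causal structure. For $d\ge N$ this rate is attained without error, whereas every causally separable series connection of such channels has zero quantum capacity.

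---

*Introduction.* One of the first rules of information theory is that noise accumulates along a transmission line. If a message has to cross several channels, the capacity of the line is at most that of its worst channel. This rule is known as the bottleneck inequality. Its proof takes for granted that every other channel comes either before or after the worst one.

Quantum theory does not require such an ordering. In the quantum SWITCH [1], a qubit controls the order of two channels coherently. The process matrix formalism [2] describes many more situations, called causally non-separable, in which no definite order exists. Following a result on classical communication [3], Salek, Ebler, and Chiribella [4] showed that the SWITCH violates the bottleneck inequality for the quantum capacity, and they attributed the violation to causal non-separability. Two entanglement-breaking channels in the SWITCH can even transmit a qubit perfectly [5].

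The attribution was soon contested. Similar gains arise from superpositions of paths [6], and Guérin, Rubino, and Brukner [7] violated the bottleneck inequality with causally ordered circuits. They left open whether the side channel in their circuits can be meaningfully distinguished from the one in the SWITCH. Ref. [8] excluded those circuits by a resource-theoretic criterion, without claiming that indefinite order is necessary for an advantage. More recently, Zhao, Zhao, Branciard, and Chiribella [9] compared all causal structures that generate no signalling from constant channels. They found a one-shot advantage of indefinite order, and no advantage in the asymptotic capacity. Their class excludes the SWITCH itself. What a violation of the bottleneck inequality says about causal order has therefore remained open.

This Letter answers the question for all processes that connect channels in series. We require only that, when all channels but one are noiseless, the message experiences exactly the remaining channel. The requirement does not mention causal order, and it concerns only situations in which order cannot matter.

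For two channels, this requirement already singles out the SWITCH, up to post-processing, among all process matrices. Earlier characterizations assume the action of the SWITCH on every pair of unitaries [10], restrict to unitary processes [11], or certify its full Choi channel [12]. Our main result is that, for series connections, the bottleneck inequality is *equivalent* to causal separability, provided that $N=2$ or that the message dimension is large enough. Thus indefinite order is necessary for a violation, and any amount of it is sufficient. We also determine the largest quantum capacity that a series connection can extract from $N$ entanglement-breaking channels.

*Preliminaries.* All spaces are finite dimensional and logarithms are in base 2. The message space is $\mathcal H=\mathbb C^d$, with $d\ge2$. A *process* $\mathcal S$ has $N$ slots, each accepting a map on $\mathcal H$, and returns a map from $\mathcal H$ to $\mathcal H\otimes O$. The system $O$ is arbitrary and is delivered to the receiver. In the SWITCH it is the order qubit.

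Purifying the process matrix gives a discarded system $G$ and operators $K(A_1,\dots,A_N):\mathcal H\to\mathcal H\otimes O\otimes G$, linear in each $A_k$. For maps $\mathcal E_k(\xi)=\sum_i A_{k,i}\,\xi B_{k,i}^\dagger$ one has

$$
\mathcal S(\mathcal E_1,\dots,\mathcal E_N)(\rho)=\sum_{i_1,\dots,i_N}\operatorname{Tr}_G\!\big[K(A_{1,i_1},\dots,A_{N,i_N})\,\rho\,K(B_{1,i_1},\dots,B_{N,i_N})^\dagger\big]. \tag{1}
$$

The only constraint is that channels in the slots produce a channel. A *component* of $K$ is an operator $(I\otimes\langle g|)K$ on $\mathcal H$, with $g\in O\otimes G$.

We call $\mathcal S$ a *series connection* if, for every channel $\mathcal E$ and every position of $\mathcal E$,

$$
\operatorname{Tr}_O\,\mathcal S(\mathrm{id},\dots,\mathcal E,\dots,\mathrm{id})=\mathcal E. \tag{2}
$$

Equivalently, there is a unit vector $c\in O\otimes G$ such that

$$
K(I,\dots,A,\dots,I)=A\otimes c\qquad\text{for all }A. \tag{3}
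$$

This equivalence is essentially the one-slot theorem of Ref. [10]. To see it, note that by (2) each component of the left side of (3) is a linear map having every unitary as an eigenvector. The eigenvalue is continuous on the unitary group and takes finitely many values, so it is constant. Unitaries span all operators, and setting $A=I$ shows that $c$ is the same for every slot.

A process is *causally separable* if it is a quantum circuit with classical control of causal order [13]. Such a circuit applies an instrument whose outcome selects the first slot and whose output is the input of that slot together with a memory. It then continues in the same way with the remaining slots, and ends with a channel. Dynamical orders are allowed. This class coincides with the general notion of multipartite causal separability [14].

For an order $\pi$ of the slots, write $A_\pi=A_{\pi(N)}\cdots A_{\pi(1)}$ and $\mathcal E_\pi=\mathcal E_{\pi(N)}\circ\cdots\circ\mathcal E_{\pi(1)}$. A *mixture of cascades* is a process

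$$
\mathcal S(\mathcal E_1,\dots,\mathcal E_N)=\sum_\pi\mathcal E_\pi\otimes\omega_\pi ,\qquad \omega_\pi\ge0,\quad\sum_\pi\operatorname{Tr}\omega_\pi=1. \tag{4}
$$

A process *obeys the bottleneck inequality* for the quantum capacity $Q$ if, for all channels $\mathcal E_1,\dots,\mathcal E_N$,

$$
Q\big(\mathcal S(\mathcal E_1,\dots,\mathcal E_N)\big)\le\min_kQ(\mathcal E_k). \tag{5}
$$

The same definition applies to the classical capacity $C$ and the entanglement-assisted capacity $C_E$. We use the following standard facts [15, 16]. The capacity $Q$ is the regularized coherent information and is not increased by forward classical communication. Shared randomness increases none of the three capacities. The capacities $C$ and $C_E$ vanish exactly on constant channels.

Finally, let $\mathcal N$ be a channel on a subspace $V\subseteq\mathcal H$ with projector $P$. We extend it to $\mathcal H$ as

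$$
\mathcal N^+(\rho)=\mathcal N(P\rho P)+\operatorname{Tr}[(I-P)\rho]\,I/d .
$$

The additional Kraus operators have rank one and span all operators that vanish on $V$. One use of $\mathcal N$ and a classical message simulate $\mathcal N^+$, so $Q(\mathcal N^+)\le Q(\mathcal N)$.

*Two channels in series.* Equation (2) tests one slot at a time. The following lemma turns it into a statement about all slots at once. Its core is the boundary Schwarz lemma of complex analysis.

**Lemma 1.** *Let $K$ describe any process, let $\psi$ be a unit vector, and let $P$ be a projector. Suppose that $K(I,\dots,I-P,\dots,I)\psi=0$ for every position of $I-P$. If $A_kP=a_kP$ for all $k$, with scalars $a_k$, then*

$$
K(A_1,\dots,A_N)\psi=a_1\cdots a_N\,K(I,\dots,I)\psi .
$$

**Proof.** Let $v=K(I,\dots,I)\psi$ and $U_z=P+z(I-P)$. Consider the polynomial $g(z)=\langle v,K(U_z,\dots,U_z)\psi\rangle$. For $|z|=1$ the operator $U_z$ is unitary, so $|g|\le1$ on the unit circle, and hence on the unit disc. Moreover $g(1)=1$, and the hypothesis gives $g'(1)=0$.

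If $g$ were not constant, then $g(1+w)=1+bw^m+O(w^{m+1})$ with $b\ne0$ and $m\ge2$. Since $m\ge2$, some direction $w$ has $\operatorname{Re}w<0$ and $\operatorname{Re}(bw^m)>0$. This would give $|g|>1$ inside the disc. Hence $g$ is constant, and $g(0)=1$.

Now put the channel $\mathrm{id}^+$ associated with $P$ in every slot. The squared norms of the vectors $K(\cdots)\psi$, summed over all tuples of Kraus operators, equal 1. Since $g(0)=1$, the tuple $(P,\dots,P)$ gives $v$ and every other tuple gives zero. Each $A_k-a_kP$ is a combination of the Kraus operators other than $P$, so the claim follows by multilinearity. ∎

For a series connection, Eq. (3) gives the hypothesis with $P=|\psi\rangle\langle\psi|$. Therefore

$$
A_k\psi=a_k\psi\ \text{ for all }k\quad\Longrightarrow\quad K(A_1,\dots,A_N)\psi=a_1\cdots a_N\,\psi\otimes c. \tag{6}
$$

We combine this with a standard fact about tensors, proved for completeness in Appendix A. We write $x\alpha$ for the rank-one operator built from a vector $x$ and a covector $\alpha$.

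**Lemma 2.** *Let $f(x;\alpha_1,\dots,\alpha_m)$ be multilinear, possibly vector valued and with further linear arguments. If $f$ vanishes whenever $\alpha_1(x)=\dots=\alpha_m(x)=0$, then $f=\sum_k\alpha_k(x)f_k$, where $f_k$ is multilinear in the arguments other than $x$ and $\alpha_k$.*

**Theorem 1.** *For every $d$, every series connection of two channels is a quantum SWITCH, with Kraus operators $\sqrt p\,AB\otimes|0\rangle+\sqrt{1-p}\,BA\otimes|1\rangle$ for some $p\in[0,1]$, followed by a fixed channel on the message and the order qubit.*

**Proof.** By (6), $K(A,B)\psi=0$ whenever $A\psi=B\psi=0$. Lemma 2, applied to rank-one $A$ and $B$, gives $K(A,B)=L_0(A)B+L_1(B)A$ with linear $L_0$ and $L_1$. Setting $B=I$ in (3) gives $L_0(A)=[I\otimes c-L_1(I)]A$, and similarly for $L_1$. Thus there are operators $T_0,T_1:\mathcal H\to\mathcal H\otimes O\otimes G$ with

$$
K(A,B)=T_0AB+T_1BA,\qquad T_0+T_1=I\otimes c. \tag{7}
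$$

For unitary $A$ and $B$, the operator $K(A,B)=(T_0+T_1\Gamma)AB$ is an isometry, where $\Gamma=BAB^\dagger A^\dagger$. Every $\Gamma\in SU(d)$ has this form: in its eigenbasis, take $B$ a cyclic shift and $A$ a suitable diagonal unitary. Hence $T_0+T_1\Gamma$ is an isometry for all $\Gamma\in SU(d)$.

Multiply $\Gamma$ by the $d$-th roots of unity and average the isometry condition. It splits into

$$
T_0^\dagger T_0+\Gamma^\dagger T_1^\dagger T_1\Gamma=I,\qquad D\Gamma+\Gamma^\dagger D^\dagger=0,
$$

where $D=T_0^\dagger T_1$. By Schur's lemma, the first equation gives $T_0^\dagger T_0=pI$ and $T_1^\dagger T_1=(1-p)I$. At $\Gamma=I$ the second gives $D^\dagger=-D$, and its derivative there gives $DF+FD=0$ for every traceless $F$. Taking traces shows that $D$ is a scalar, and so $D=0$.

Thus $T_0$ and $T_1$ are multiples of isometries with orthogonal ranges. The fixed channel applies the isometry selected by the order qubit, coherently, and discards $G$. ∎

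For $N\ge3$ the class is much larger. For example, run the SWITCH on the first two slots with order state $|+\rangle$, and measure the order qubit in the basis $|\pm\rangle$. On outcome $+$, send the message through the remaining slots one by one. On outcome $-$, run *any* process on the remaining slots. Equation (2) holds, because outcome $-$ never occurs when one of the first two slots is noiseless. Series connections can therefore contain arbitrary process matrices.

*The bottleneck inequality and causal separability.* Our main result covers this whole class.

**Theorem 2.** *Let $\mathcal S$ be a series connection of $N\ge2$ channels in dimension $d$. Consider the following statements.*

- *(a) $\mathcal S$ is causally separable.*
- *(b) $\mathcal S$ is a mixture of cascades.*
- *(c) $\mathcal S$ obeys the bottleneck inequality for $Q$.*
- *(d) $\mathcal S$ obeys the bottleneck inequality for $C$.*

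*In every dimension, (a) and (b) are equivalent and imply (c) and (d). Conversely, (c) implies (b) if $N=2$ or $d\ge2^N+2$, and (d) implies (b) if $N=2$ or $d>N$. The same holds with $C_E$ in place of $C$.*

**Proof.** Clearly (b) implies (a). Assume (b), and let the sender and the receiver share the random order $\pi$. They simulate $\mathcal S$ with one use of $\mathcal E_k$: the sender applies the channels preceding $k$, while the receiver applies those following $k$ and prepares $O$. This gives (c) and (d), and the inequality for $C_E$.

We prove that (a) implies (b) by induction on $N$. For one slot this is Eq. (3). In general, refine the first instrument so that each outcome has a single Kraus operator $J:\mathcal H\to\mathcal H\otimes M$, where $M$ is the memory. Record the outcome in $G$. Then $K$ is a direct sum of terms $K_J\,(A_k\otimes I_M)J$, where $k$ is the selected slot and $K_J$ describes the rest of the circuit. Projecting (3) on one summand gives

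$$
K_J(I,\dots,I)(A\otimes I_M)J=A\otimes c_J .
$$

The operator $K_J(I,\dots,I)$ is an isometry. Taking $A=I-|\psi\rangle\langle\psi|$ therefore shows that $J\psi\in\psi\otimes M$ for every $\psi$. By linearity, $J=I\otimes m$ for a fixed vector $m$. If $m\neq0$, then $K_J\,(I\otimes m)/\|m\|$ is causally separable, has $N-1$ slots, and satisfies (3). It is a mixture of cascades by induction, and summing over $J$ gives (4).

The two converses are proved in Appendices B and C. ∎

The converses apply to arbitrary process matrices satisfying (2). They assume no circuit realization and no symmetry. For the classical capacity, we show that a channel that resets the message forces the process to be a superposition of wirings. Any coherence between two wirings then leaks information past a constant channel. For the quantum capacity, we show that every departure from (4) reduces the cost of some qubit error.

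A condition on $d$ cannot be avoided. For every fixed $d$, both converses fail for sufficiently large $N$ (Appendix D).

*The largest violation.* Indefinite order weakens the bottleneck inequality, but it does not remove all limits.

**Theorem 3.** *Let $\mathcal S$ be any series connection of $N$ channels.*

- *(i) If every $\mathcal E_k$ has a Kraus representation with operators of rank at most $r$, then $Q(\mathcal S(\mathcal E_1,\dots,\mathcal E_N))\le\log(Nr)$.*
- *(ii) For $d\ge Nr$, there are a series connection and such channels that attain this bound in one use, without error.*
- *(iii) For $N=2$ and arbitrary channels, $Q(\mathcal S(\mathcal E,\mathcal F))\le\min\{Q(\mathcal E),Q(\mathcal F)\}+1$.*

**Proof.** (i) By (6), each component of $K(A_1,\dots,A_N)$ vanishes on $\bigcap_k\ker A_k$. The resulting channel therefore has Kraus operators of rank at most $Nr$. The sender can simulate it by applying the corresponding instrument, announcing the outcome, and sending a noiseless system of dimension $Nr$.

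(ii) First let $r=1$ and $d=N$. Label the slots and the basis vectors by integers modulo $N$. In every slot, place the entanglement-breaking channel with Kraus operators $|a+1\rangle\langle a|$. Use the uniform superposition of the cyclic orders, in which control state $|s\rangle$ selects the order $s,s+1,\dots,s+N-1$. This is a series connection.

Let $a_k$ be the Kraus index in slot $k$. In each cyclic order, the product of Kraus operators vanishes unless $a_k=t+k$ for a common $t$. The nonzero Kraus operators of the resulting channel are thus

$$
W_t=\frac1{\sqrt N}\sum_s|t+s\rangle\langle t+s|\otimes|s\rangle,\qquad W_t^\dagger W_{t'}=\frac{\delta_{tt'}}N\,I .
$$

They are multiples of isometries with orthogonal ranges, so the receiver can recover the input perfectly. For general $r$, tensor each channel with the identity on $\mathbb C^r$. For $d>Nr$, use the extensions $\mathcal N^+$.

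(iii) By Theorem 1 it suffices to consider the SWITCH. In $n$ uses, dephasing the order qubits cannot decrease the entropy of the output. It increases the joint entropy of output and reference by at most $n$. Hence the coherent information drops by at most $n$. The dephased SWITCH is a mixture of cascades and obeys (5). ∎

For $N=2$ and $r=1$, the example in (ii) is that of Ref. [5], which by (iii) gives the largest violation possible with two channels in series. Cyclic orders were used for depolarizing channels in Ref. [17]. For $N$ entanglement-breaking channels and $d\geq N$, Theorems 2 and 3 give the exact separation among series connections: the best quantum capacity is $\log N$ with indefinite order and zero without it.

*Conclusions.* Among series connections, a violation of the bottleneck inequality always certifies causal non-separability. Conversely, every causally non-separable series connection produces a violation, for two channels in any dimension and for $N$ channels once the message consists of $N+1$ qubits. In this setting, the interpretation proposed in Ref. [4] is exact. Equation (2) also gives an operational distinction of the kind asked for in Ref. [7]. The SWITCH passes a calibration with one noisy device at a time, and every causally ordered circuit that beats the bottleneck must fail it.

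Our results assume that Eq. (2) holds exactly. We have not derived error bounds for an approximate calibration, and we do not know the optimal dimension thresholds in Theorem 2.

## Appendix A: Proof of Lemma 2

By expanding in bases, it suffices to treat scalar forms with no further arguments. Write $f=\sum_{i=1}^d t_i\otimes e_i^*$, with $t_i\in\mathcal H^{\otimes m}$. The forms satisfying the hypothesis make up a $U(d)$-invariant space. It contains the invariant subspace of forms $\sum_k\alpha_k(x)f_k$. If the inclusion were strict, the orthogonal complement of the smaller space in the larger would contain a highest weight vector $f\ne0$.

Let $E_{ij}=\sum_k|e_i\rangle\langle e_j|_k$ act on $\mathcal H^{\otimes m}$. Orthogonality means that $\sum_i\langle e_i|_k\,t_i=0$ for each tensor factor $k$. Hence $\sum_iE_{di}t_i=0$. Since $f$ is annihilated by the raising operators, $t_i=E_{id}t_d$ for $i<d$. Therefore

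$$
0=\Big\langle t_d,\sum_iE_{di}t_i\Big\rangle=\langle t_d,E_{dd}t_d\rangle+\sum_{i<d}\|t_i\|^2 .
$$

It follows that $f=t_d\otimes e_d^*$, with $t_d\in\operatorname{span}(e_1,\dots,e_{d-1})^{\otimes m}$. The hypothesis, with $x=e_d$ and all $\alpha_k$ in $\operatorname{span}(e_1^*,\dots,e_{d-1}^*)$, then gives $t_d=0$. This is a contradiction. ∎

## Appendix B: The converse for the classical capacity

The bottleneck inequality for $C$ or $C_E$ implies the following property, which is all that we use:

**(Z)** If all slots hold channels and one of them is constant, then the resulting channel is constant.

For a permutation $p$ of $\{0,\dots,N\}$, define the *wiring* $K_p$ by

$$
\alpha_0\big(K_p(x_1\alpha_1,\dots,x_N\alpha_N)\,x_0\big)=\prod_{j=0}^N\alpha_j(x_{p(j)}) .
$$

Thus $p(k)$ is the predecessor of slot $k$, with $0$ standing for the sender, and $p(0)$ is the predecessor of the receiver. The cycle containing $0$ yields a product of operators. Each of the other $\ell(p)$ cycles is a loop and yields the trace of a product. The wirings without loops are the products $A_\pi$. Similar bookkeeping was used for generalized switches in Ref. [18].

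**Lemma 3.** *Let $d>N$ and let $\gamma_{pp'}$ be operators on $O$. In the notation of Eq. (1), with $\mathbf A_{\mathbf i}=(A_{1,i_1},\dots,A_{N,i_N})$, set*

$$
\mathcal T(\mathcal E_1,\dots,\mathcal E_N)(\rho)=\sum_{p,p'}\sum_{\mathbf i}K_p(\mathbf A_{\mathbf i})\,\rho\,K_{p'}(\mathbf B_{\mathbf i})^\dagger\otimes\gamma_{pp'} .
$$

*Suppose that this vanishes for traceless $\rho$ whenever $\mathcal E_k$ is a constant channel and the other $\mathcal E_j$ are channels. Then $\gamma_{pp'}=0$ whenever $p(k)\ne p'(k)$.*

**Proof.** By linearity, slot $k$ may hold any map $\xi\mapsto(\operatorname{Tr}\xi)\,\sigma$. The other slots may hold any maps with traceless outputs. Indeed, such a map is a combination of two Hermiticity-preserving maps with traceless outputs, and adding a small multiple of either to the completely depolarizing channel gives a channel.

Take orthonormal vectors $x_0,\dots,x_N$, with indices modulo $N+1$, and set $y_j=x_{j+p(k)-p'(k)}$. Then $y_j\perp x_j$ for all $j$, while $y_{p'(k)}=x_{p(k)}$. Choose $\rho=|x_0\rangle\langle y_0|$ and

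$$
\mathcal E_j(\xi)=\langle x_{p(j)}|\xi|y_{p'(j)}\rangle\,|x_j\rangle\langle y_j|\quad(j\ne k),\qquad
\mathcal E_k(\xi)=\sum_a\langle e_a|\xi|e_a\rangle\,|x_k\rangle\langle y_k| .
$$

Take the matrix element of the output between $\langle x_{p(0)}|$ and $|y_{p'(0)}\rangle$. A wiring on the left contributes only if it agrees with $p$ at all $j\ne k$, and then it equals $p$. Likewise, only $p'$ contributes on the right. The matrix element is therefore $\sum_a\langle e_a|x_{p(k)}\rangle\langle y_{p'(k)}|e_a\rangle\,\gamma_{pp'}=\gamma_{pp'}$, and it must vanish. ∎

**Proposition 1.** *If $N=2$ or $d>N$, a series connection satisfying (Z) is a mixture of cascades.*

**Proof.** Suppose first that $d>N$. Consider the $O\otimes G$-valued form

$$
f(x_0,\dots,x_N;\alpha_0,\dots,\alpha_N)=(\alpha_0\otimes I)\,K(x_1\alpha_1,\dots,x_N\alpha_N)\,x_0 .
$$

*Step 1: $f$ vanishes whenever one of its vectors is annihilated by all its covectors.* For $x_0$ this follows from (6), and only $\alpha_1,\dots,\alpha_N$ need to annihilate $x_0$.

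Now let the vector be $x_l=\varphi$, with $l\ge1$ and $\|\varphi\|=1$. Put in slot $l$ the constant channel with Kraus operators $|\varphi\rangle\langle e_a|$. Put in every other slot the channel $\mathrm{id}^+$ for the subspace $\mathbb C\varphi$. All Kraus operators have $\varphi$ as an eigenvector. By (6), the input $\varphi$ leaves the message in the state $\varphi$. By (Z), so does every input.

Hence $K$ has range in $\varphi\otimes O\otimes G$ whenever its arguments lie in the spans of these Kraus operators. The spans contain $x_l\alpha_l$ and, since $\alpha_j(\varphi)=0$, the other operators $x_j\alpha_j$. As $\alpha_0(\varphi)=0$, we obtain $f=0$.

*Step 2: $K$ is a superposition of wirings.* Lemma 2 gives $f=\sum_{i=1}^N\alpha_i(x_0)f_i$. We claim that each $f_i$ inherits the property of Step 1.

Suppose that a vector $x_j\ne0$ of $f_i$ is annihilated by all the covectors of $f_i$. The $N-1$ covectors $\alpha_l$ with $l\ne0,i$ have a common kernel of dimension at least 2. Choose $x_0$ in this kernel, linearly independent of $x_j$. Then choose $\alpha_i$ with $\alpha_i(x_0)=1$ and $\alpha_i(x_j)=0$. With these choices $f_i=f=0$, which proves the claim.

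Each $f_i$ has $N$ vectors and $N$ covectors. We can repeat the argument, because every further decomposition has at most $N<d$ terms. When no arguments remain, we have

$$
K=\sum_pK_p\otimes c_p,\qquad c_p\in O\otimes G .
$$

*Step 3: there are no coherences and no loops.* Set $\gamma_{pp'}=\operatorname{Tr}_G|c_p\rangle\langle c_{p'}|$. Distinct permutations differ in at least two places, and hence at some $k\ge1$. Property (Z) and Lemma 3 give $\gamma_{pp'}=0$ for $p\ne p'$.

With identity channels in all slots, trace preservation now reads $\sum_pd^{2\ell(p)}\operatorname{Tr}\gamma_{pp}=1$. With input $\varphi$ and all slots resetting to $\varphi$, it reads $\sum_p\operatorname{Tr}\gamma_{pp}=1$. Since $\gamma_{pp}\ge0$, wirings with loops have zero weight. This is Eq. (4).

It remains to treat $N=2$ without a condition on $d$. With Eq. (7), define $\Lambda_{ij}(\xi)=\operatorname{Tr}_G[T_i\,\xi\,T_j^\dagger]$. Insert the maps $\xi\mapsto(\operatorname{Tr}\xi)\sigma$ and $\xi\mapsto(\operatorname{Tr}\xi)\tau$. By (Z) and linearity,

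$$
\Lambda_{01}(\sigma\rho\tau)+\Lambda_{10}(\tau\rho\sigma)=0
$$

for all operators $\sigma,\tau$ and all traceless $\rho$. Take orthonormal $x,x'$ and an arbitrary $y$, and set $\sigma=|x\rangle\langle x|$, $\rho=|x\rangle\langle x'|$, and $\tau=|x'\rangle\langle y|$. Then $\Lambda_{01}(|x\rangle\langle y|)=0$, so $\Lambda_{01}=\Lambda_{10}=0$. The process is thus a mixture of two causally ordered processes. The implication from (a) to (b), proved in the main text, gives (4). ∎

## Appendix C: The converse for the quantum capacity

Property (Z) is not directly available here, since a channel with zero quantum capacity need not be constant. We use two tests in which a cascade saturates the bottleneck inequality. The first relies on the logarithmic singularity of the entropy, a method developed for capacities by Siddhu [19].

**Lemma 4.** *Let $\mathcal S$ obey (5). Let $V\subseteq\mathcal H$ be a subspace of $n$ qubits and let $Y\ne I$ be a Pauli operator on $V$. Fix a slot $k$ and channels in the other slots. Suppose that, with $\mathrm{id}^+$ in slot $k$, every component of $K$ evaluated on Kraus operators restricts on $V$ to a multiple of one unitary $B$ of $V$.*

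*Now let $A_k$ restrict on $V$ to $Y$ or to $0$, and let the other arguments lie in the spans of the respective Kraus operators. Then every component $F$ of $K$ satisfies*

$$
FV\subseteq V,\qquad\operatorname{Tr}_V[B^\dagger F]=0 .
$$

**Proof.** Put in slot $k$ the extension of the channel $\rho\mapsto(1-\epsilon)\rho+\epsilon Y\rho Y$. Up to a change of basis, this channel is a phase flip on one qubit and the identity on the others. The capacity of its extension is therefore at most $n-H_2(\epsilon)=n-\epsilon\log(1/\epsilon)+O(\epsilon)$, where $H_2$ is the binary entropy [15].

Send half of a maximally entangled state of $V$, with reference $R$. The output is $(1-\epsilon)\Phi_B\otimes\omega+\epsilon\tau$. Here $\Phi_B$ is the maximally entangled state rotated by $B$, $\omega$ is a state of $O$, and $\tau$ is the output for $\epsilon=1$. First-order perturbation of eigenvalues gives, for any states $\sigma$ and $\sigma'$, the entropy expansion

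$$
H\big((1-\epsilon)\sigma+\epsilon\sigma'\big)=H(\sigma)+\operatorname{Tr}[\sigma'(I-\Pi_\sigma)]\,\epsilon\log(1/\epsilon)+O(\epsilon),
$$

where $\Pi_\sigma$ projects on the support of $\sigma$. Applying it with and without $R$, we find that the coherent information equals $n-w\,\epsilon\log(1/\epsilon)+O(\epsilon)$, with

$$
w=\operatorname{Tr}\big[\tau\,\big((I_R\otimes P_V-\Phi_B)\otimes\Pi_\omega\big)\big]\le1 .
$$

Inequality (5) forces $w=1$. Thus $\tau$ is supported in $R\otimes V\otimes O$ and is orthogonal to $\Phi_B\otimes I_O$. These are the two claims for Kraus operators, and they extend to the spans by linearity. ∎

The second test uses the amplitude damping channel $\mathcal A$, with Kraus operators $D_0=|0\rangle\langle0|+\sqrt{1-\eta}\,|1\rangle\langle1|$ and $D_1=\sqrt\eta\,|0\rangle\langle1|$, where $\eta=1/4$.

**Lemma 5.** *For states $\omega\ne\omega'$, the channel $\rho\mapsto D_0\rho D_0^\dagger\otimes\omega+D_1\rho D_1^\dagger\otimes\omega'$ has quantum capacity larger than $Q(\mathcal A)$.*

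**Proof.** The capacity $Q(\mathcal A)$ is positive and equals the coherent information of an input $\sqrt{1-t}\,|00\rangle+\sqrt t\,|11\rangle$ with $0<t<1$ [20]. On this input, $D_0$ and $D_1$ produce orthogonal vectors. The additional output therefore raises the coherent information by

$$
(1-t+t\eta)\,H\!\left(\frac{(1-t)\omega+t\eta\,\omega'}{1-t+t\eta}\right)-(1-t)H(\omega)-t\eta\,H(\omega') .
$$

This is positive by strict concavity of the entropy. ∎

**Proposition 2.** *If $N=2$ or $d\ge2^N+2$, a series connection obeying (5) is a mixture of cascades.*

**Proof.** We use induction on $N$.

*Two slots.* By (7), each component of $K(A,B)$ has the form $bBA+T[A,B]$, where $b$ is a scalar and $T$ is a component of $T_0$. Choose a two-dimensional subspace $V$ and anticommuting Pauli operators $Y$ and $B$ on it. Apply Lemma 4 to slot 1, with the unitary $B\oplus I$ in slot 2. The hypothesis holds because the commutator vanishes on $V$ when $A$ is a scalar on $V$.

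Since $[Y,B]=2YB$, the lemma gives $TV\subseteq V$ and $\operatorname{Tr}_V[TY]=0$. This holds for every $V$ and all three Pauli operators $Y$, so $T$ is a scalar. Hence $K(A,B)=AB\otimes c_0+BA\otimes c_1$.

Next put $\mathcal A^+$ in slot 1 and $B\oplus I$ in slot 2, where now $B=\operatorname{diag}(1,\zeta)$ and $|\zeta|=1$. We have $D_0B=BD_0$ and $D_1B=\zeta BD_1$. After undoing $B$, the receiver obtains the channel of Lemma 5 with

$$
\omega'-\omega=(\zeta-1)\gamma+(\bar\zeta-1)\gamma^\dagger,\qquad\gamma=\operatorname{Tr}_G|c_0\rangle\langle c_1| .
$$

By (5), this difference vanishes for every $\zeta$. So $\gamma=0$, which gives (4).

*Induction step.* Let $N\ge3$ and $d\ge2^N+2$. Putting the identity channel in any one slot leaves a series connection of $N-1$ channels that obeys (5). By induction it is a mixture of cascades. The components of any purification lie in the support of the process matrix, so:

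**(H)** If one argument of $K$ is set to $I$, each component of $K$ is a fixed linear combination of the products of the other $N-1$ arguments in their various orders.

*Step 1: two slots acting trivially on a subspace.* Let $V$ be invariant under all $A_i$, and suppose that $A_k$ and $A_l$, with $k\neq l$, restrict on $V$ to scalars $a_k$ and $a_l$. We claim that, on $V$,

$$
K(A_1,\dots,A_N)=a_ka_l\,K(A_1,\dots,A_N)\big|_{A_k=A_l=I}. \tag{8}
$$

Each $A_i$ with $i\ne k,l$ is proportional to a Kraus operator of a channel whose other Kraus operators have range in $V$. Insert these channels and absorb their Kraus indices into $G$. This gives a two-slot process $K'$. By (H), both $K'(I-P_V,I)$ and $K'(I,I-P_V)$ vanish on $V$. Lemma 1, applied to $K'$, gives (8).

*Step 2: all slots but the last act directly on the message.* We claim that

$$
K(A_1,\dots,A_N)=\sum_\pi L_\pi(A_{\pi(N)})\,A_{\pi(N-1)}\cdots A_{\pi(1)} \tag{9}
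$$

for some linear maps $L_\pi$. By (8), $K$ has the following property for rank-one arguments: it vanishes on any subspace that is invariant under all the arguments and annihilated by two of them. In particular, $K$ vanishes on the common kernel of its arguments. Lemma 2 gives $K=\sum_kK^{(k)}A_k$, where $K^{(k)}$ is multilinear in the $A_i$ with $i\ne k$.

Each $K^{(k)}$ inherits the property. Let $V$ be invariant under the rank-one operators $A_i$, $i\ne k$, and annihilated by two of them, and let $\psi\in V$. Choose a unit vector $x$ in their common kernel and set $A_k=|\psi\rangle\langle x|$. The subspace $V+\mathbb Cx$ is invariant under all $N$ operators and annihilated by the same two. Hence $K^{(k)}\psi=Kx=0$. Repeating the decomposition until one argument remains gives (9).

In Steps 3 and 4 we fix a component, so that $L_\pi(A)$ is an operator on $\mathcal H$. We let $V$ be any subspace of dimension $2^N$, regarded as $N$ qubits. For bits $s=(s_{ij})_{j<i}$, define the Pauli operators

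$$
Y_i=X_i\prod_{j<i}Z_j^{s_{ij}},\qquad Y_iY_j=(-1)^{s_{ij}}Y_jY_i\quad(j<i).
$$

The product of any subset of them, in a given order, equals the product in increasing order times a sign. As a function of $s$, this sign is the character determined by the inversions of the order. Different orders of the same subset have different inversions, so their signs are linearly independent functions of $s$.

*Step 3: the form of the last step.* Fix $k\ne l$. Put $\mathrm{id}^+$ in slot $l$, and the unitaries $Y_i\oplus I$ in the slots $i\ne k,l$. By (8) and (H), Lemma 4 applies to slot $k$, with $Y=Y_k$ and $B=\prod_{i\ne k,l}Y_i$.

Take $A_k$ equal to $Y_k$ on $V$, and let $A_l=A$ be any operator vanishing on $V$. On $V$, only the orders ending in $l$ contribute to (9). Their sum preserves $V$ for every $s$. By independence of the signs, and since $l$ is arbitrary,

$$
AV=0\quad\Longrightarrow\quad L_\pi(A)V\subseteq V\qquad\text{for every }\pi .
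$$

For $A=x\alpha$, the kernel of $\alpha$ has dimension at least $d-1>2^N$. Each of its lines is therefore an intersection of such subspaces $V$. It follows that $L_\pi(x\alpha)$ acts on $\ker\alpha$ as a scalar. This scalar is bilinear in $x$ and $\alpha$, because any two covectors have a common nonzero null vector. It thus defines a linear functional $\lambda_\pi$ on operators.

The form $L_\pi(x\alpha)u-\lambda_\pi(x\alpha)u$ vanishes when $\alpha(u)=0$. By Lemma 2, it equals $\alpha(u)T_\pi x$ for some operator $T_\pi$. In other words,

$$
L_\pi(A)=\lambda_\pi(A)\,I+T_\pi A. \tag{10}
$$

*Step 4: $K$ is a superposition of orders.* Fix $k$, put $Y_i\oplus I$ in every other slot, and let $B=\prod_{i\ne k}Y_i$. If $A_k$ vanishes on $V$, then (9) and (10) show that the component restricts on $V$ to

$$
\sum_{\pi:\ \pi(N)=k}\pm\,\lambda_\pi(A_k)\,B, \tag{11}
$$

with the signs described above. If $A_k=I$, it restricts to a multiple of $B$ by (H). Every Kraus operator of $\mathrm{id}^+$ is a combination of these two cases, so Lemma 4 applies with $Y=Y_k$.

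The trace condition makes (11) vanish for all $s$. Thus $\lambda_\pi(A_k)=0$ whenever $\pi(N)=k$ and $A_kV=0$. Every rank-one operator vanishes on some $V$, and $k$ is arbitrary. Hence all the functionals $\lambda_\pi$ are zero.

Now take $A_k$ equal to $Y_k$ on $V$. Lemma 4 says that $\sum_\pi\pm T_\pi$ preserves $V$ for all $s$, so each $T_\pi$ preserves $V$. Since $V$ is an arbitrary subspace of dimension $2^N<d$, each $T_\pi$ is a scalar. Collecting the components, we obtain

$$
K(A_1,\dots,A_N)=\sum_\pi A_\pi\otimes c_\pi. \tag{12}
$$

*Step 5: there are no coherences.* Set $\gamma_{\pi\pi'}=\operatorname{Tr}_G|c_\pi\rangle\langle c_{\pi'}|$, and fix two distinct orders $\pi_1$ and $\pi_2$. At the first position where they differ, let $k$ be the slot in $\pi_1$ and $j$ the slot in $\pi_2$. Then $j$ precedes $k$ in $\pi_2$ but not in $\pi_1$. Moreover, $k$ has different immediate predecessors in the two orders.

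Choose a subspace $\mathbb C^2\otimes M\subseteq\mathcal H$ with $\dim M=N+1$. Let $\mathcal N_1,\dots,\mathcal N_N$ be channels on $M$, with $\mathcal N_k$ constant. Put $(\mathcal A\otimes\mathcal N_k)^+$ in slot $k$. Put $(\mathcal Z\otimes\mathcal N_j)^+$ in slot $j$, where $\mathcal Z(\rho)=Z\rho Z$. Put $(\mathrm{id}\otimes\mathcal N_i)^+$ in every other slot $i$. Prepare $M$ in any state $\mu$, and use the qubit to communicate. By (12), the input never leaves $\mathbb C^2\otimes M$.

The operator $Z$ commutes with $D_0$ and anticommutes with $D_1$. After undoing $Z$, the receiver therefore obtains the channel of Lemma 5, with additional output $M\otimes O$. The state $\omega$ is obtained by applying (12) on $M$ to the channels $\mathcal N_i$ and the input $\mu$. The state $\omega'$ is obtained in the same way with $c_\pi$ replaced by $z_\pi c_\pi$, where $z_\pi=-1$ if $j$ precedes $k$ in $\pi$ and $z_\pi=1$ otherwise. Both have unit trace, because the overall map preserves the trace.

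Inequality (5) and Lemma 5 give $\omega'=\omega$ for all these choices. Apply Lemma 3 on $M$, with coefficients $(z_\pi z_{\pi'}-1)\gamma_{\pi\pi'}$ for wirings without loops and zero otherwise. Since $z_{\pi_1}z_{\pi_2}=-1$, it gives $\gamma_{\pi_1\pi_2}=0$. Equation (12) then reduces to (4). ∎

## Appendix D: Necessity of a condition on the dimension

**Proposition 3.** *For every $d\ge2$ and all sufficiently large $N$, there is a causally non-separable series connection that obeys the bottleneck inequality for $Q$, $C$, and $C_E$.*

**Proof.** Let $c_N(m)$ be the dimension of the span of the $N!$ multilinear maps $(A_1,\dots,A_N)\mapsto A_\pi$ on $m\times m$ matrices. Regev [21] proved that, for fixed $m$,

$$
c_N(m)\sim\kappa_m\,N^{-(m^2-1)/2}\,m^{2N}\qquad\text{with }\kappa_m>0 .
$$

Take $O$ trivial, and let $W$ be the process matrix of the uniform mixture of cascades. Its support has dimension $c_N(d)$. The Hermitian operators $\Delta$ on this support form a real space of dimension $c_N(d)^2$, which is of order $N^{-(d^2-1)}d^{4N}$.

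The channels on $\mathcal H$ span a real space of dimension $d^4-d^2+1$. Requiring $\Delta$ to act as zero on every tuple of channels thus imposes at most $d^4(d^4-d^2+1)^N$ real linear conditions. Linear maps on operators are $d^2\times d^2$ matrices, so the process matrices of the cascades span a space of dimension $c_N(d^2)$. This is of order $N^{-(d^4-1)/2}d^{4N}$.

Both numbers are $o(c_N(d)^2)$. For large $N$, some $\Delta$ therefore acts as zero on all tuples of channels and lies outside the span of the cascades. For small $t>0$, the operator $W+t\Delta$ is positive and acts on tuples of channels exactly as $W$ does. It is a series connection and obeys all three inequalities. It is not a mixture of cascades, so by Theorem 2 it is causally non-separable. ∎
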